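\documentclass[a4paper, 12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm, enumitem}
\usepackage[a4paper, left=3cm, right=3cm, top=2.54cm, bottom=2.54cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks, linkcolor=black, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Diag}[1]{\operatorname{Diag}\left\{#1\right\}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ET}{\mathbb{E}_T}

\title{\MakeUppercase{A short proof of asymptotic normality for network double autoregression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

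\maketitle

\begin{abstract}
Asymptotic normality of a quasi-maximum likelihood estimator is usually proved in two stages, consistency followed by a local expansion. This paper treats the network double autoregression (NDAR) of Li and Wang by a single argument. An algebraic identity writes the quasi-log-likelihood ratio as a linear term plus a quadratic form whose matrix, in large samples, is uniformly positive on the whole parameter space. Comparing the estimator with two other parameter values then gives its rate and its limit law. The likelihood is never differentiated, and the only limit theorems quoted are the ergodic theorem and a martingale central limit theorem. The theorem of Li and Wang is obtained in full, and its moment condition on the observations is not needed.
\end{abstract}

\section{Introduction}

Financial time series often show dependence in both their level and their volatility. Following the ARCH and GARCH models of \citet{engle} and \citet{bollerslev}, the double autoregressive (DAR) model \citep{ling04, ling07} describes both features through past observations. To handle many series at once, \citet{liwang} combined it with the network autoregression of \citet{zhu}. Their main result, Theorem 3.1, is that the Gaussian quasi-maximum likelihood estimator (QMLE) of the resulting NDAR model is asymptotically normal.

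The proofs known to us for models of this kind share one plan; see \citet{fz}, \citet{sm}, \citet{ling07}, \citet{bw} and \citet{jiang}. First, the likelihood is compared with its expectation, which is shown to have a unique maximum, and consistency follows. Second, the likelihood or its gradient is expanded near the true value, which requires uniform control of the Hessian. \citet{liwang} carry out this plan with five lemmas, one of which is the uniform ergodic theorem of \citet{lm}, and with Theorems 4.1.1 and 4.1.3 of \citet{amemiya}. We know of no other proof of their theorem.

For convex criteria, \citet{hp} showed that one argument can replace both stages. The negative NDAR log-likelihood, however, need not be convex. Without convexity, \citet{yoshida} uses a global quadratic bound on the limiting criterion, together with moment bounds for the criterion and its Hessian.

This paper merges the two stages by means of an exact identity. The log-likelihood ratio of one observation is a Kullback--Leibler term, minus a linear function of the score at the true value divided by a ratio of variances. The first part has a quadratic lower bound on the whole parameter space. After averaging, the division in the second part changes that bound by a negligible amount, again on the whole space. There is therefore no need to locate the estimator before expanding.

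The other ingredients are known. The boundedness of the normalized regressors is the observation behind \citet{ling04, ling07}. The Kullback--Leibler term is familiar from identification proofs, such as that of \citet{rz}. Our proof that the information matrix is nonsingular isolates the latest innovation, as \citet{liwang} do. Subtracting the criterion at the true value to avoid moment conditions goes back at least to \citet{huber}. Our first comparison is the basic inequality of M-estimation \citep{vdg}. The second is the completion of the square used by \citet{chernoff}, \citet[Chapter VII]{pollard} and \citet{andrews}; \citet{liwang} also complete the square, after proving consistency, in their study of order selection.

Section 2 describes the model and the two limit theorems that we quote. Section 3 states the result and compares the proofs, and Section 4 discusses the scope of the method. The complete proof is in the appendix.

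\section{Network double autoregression}

\subsection{Model and notation}

Fix a network on \(N\) nodes with adjacency matrix \(A=(a_{ij})\), where \(a_{ij}\in\{0,1\}\), \(a_{ii}=0\) and \(n_i=\sum_j a_{ij}\geq 1\). Put \(\bw_i=n_i^{-1}(a_{i1},\ldots,a_{iN})'\). The responses at time \(t\in\mathbb{Z}\) form the vector \(\by_t=(y_{1t},\ldots,y_{Nt})'\), and their squares \(x_{it}=y_{it}^2\) form the vector \(\bx_t\). With the regressors
\begin{align*}
\bz_{1it}&=(\bw_i'\by_{t-1},\ldots,\bw_i'\by_{t-p},\,y_{i,t-1},\ldots,y_{i,t-q})',\\
\bz_{2it}&=(1,\,\bw_i'\bx_{t-1},\ldots,\bw_i'\bx_{t-p},\,x_{i,t-1},\ldots,x_{i,t-q})',
\end{align*}
the NDAR\((p,q)\) model with true parameter \(\theta_0=(\mu_0',\sigma_0')'\) is
\begin{equation}\label{eq:model}
y_{it}=\bz_{1it}'\mu_0+\eta_{it}\sqrt{\bz_{2it}'\sigma_0},\qquad i=1,\ldots,N.
\end{equation}
The innovation \((\eta_{1t},\ldots,\eta_{Nt})'\) is independent of the \(\sigma\)-field \(\F_{t-1}\) generated by \(\{\by_s:s<t\}\). This belongs to the usual definition of a DAR model \citep{jiang}, and \citet{liwang} use it in their Lemmas A4 and A5.

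We write \(\|\cdot\|\) for the Euclidean norm and the associated operator norm, and \(\|\cdot\|_1\) for the \(l_1\) norm. As in \citet{liwang}, the network is fixed and \(T\to\infty\).

\subsection{Strict stationarity and ergodicity}

We quote two facts about a strictly stationary and ergodic sequence \(\{X_t\}\) of random vectors.
\begin{enumerate}[label=(\roman*)]
\item \emph{Ergodic theorem} \citep{birkhoff}. If \(E\|X_t\|<\infty\), then \(T^{-1}\sum_{t=1}^T X_t\to EX_1\) almost surely (a.s.).
\item \emph{Martingale central limit theorem} \citep{billingsley, ibragimov}. If \(\{X_t\}\) is a martingale difference sequence and \(E\|X_t\|^2<\infty\), then \(T^{-1/2}\sum_{t=1}^T X_t\to_d\mathcal{N}(0,EX_1X_1')\). The vector form follows from the scalar one by the Cram\'er--Wold device.
\end{enumerate}
Solving \eqref{eq:model} for \(\eta_{it}\) expresses it as a function of \(\by_t,\ldots,\by_{t-m}\), where \(m=\max\{p,q\}\). Every sequence to which we apply (i) or (ii) is a fixed function of these vectors, so it inherits stationarity and ergodicity from \(\{\by_t\}\).

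\section{Model estimation}

\subsection{Quasi-maximum likelihood estimation}

For \(\theta=(\mu',\sigma')'\) in a parameter space \(\Theta\subset\mathbb{R}^{2p+2q+1}\), let \(h_{it}(\sigma)=\bz_{2it}'\sigma\) and
\[
l_{it}(\theta)=-\frac12\left\{\log h_{it}(\sigma)+\frac{(y_{it}-\bz_{1it}'\mu)^2}{h_{it}(\sigma)}\right\}.
\]
The QMLE \(\hat\theta\) is any measurable maximizer of \(\sum_{t=1}^T\sum_{i=1}^N l_{it}(\theta)\) over \(\Theta\).

\begin{assumption}\label{as:y}
The solution \(\{\by_t\}\) of \eqref{eq:model} is a strictly stationary, ergodic process.
\end{assumption}

\begin{assumption}\label{as:space}
The set \(\Theta\) is compact and contains \(\theta_0\) in its interior. There are constants \(0<\underline{b}<\bar b\) such that all coordinates of \(\sigma\) lie in \([\underline{b},\bar b]\) whenever \(\theta\in\Theta\).
\end{assumption}

\begin{assumption}\label{as:eta}
The variables \(\eta_{it}\) are i.i.d., with \(E\eta_{it}=0\), \(E\eta_{it}^2=1\), \(E\eta_{it}^3=\kappa_3\) and \(E\eta_{it}^4=\kappa_4<\infty\), and
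\[
D=\begin{pmatrix}1&\kappa_3/\sqrt2\\ \kappa_3/\sqrt2&(\kappa_4-1)/2\end{pmatrix}
\]
is positive definite.
\end{assumption}

Define a matrix \(\varGamma_{it}\) with two columns and a vector \(\xi_{it}\) by
\[
\varGamma_{it}=\Diag{\frac{\bz_{1it}}{\sqrt{h_{it}(\sigma_0)}},\ \frac{\bz_{2it}}{\sqrt2\,h_{it}(\sigma_0)}},
\qquad
\xi_{it}=\left(\eta_{it},\ \frac{\eta_{it}^2-1}{\sqrt2}\right)'.
\]
Then \(\varGamma_{it}\) is \(\F_{t-1}\)-measurable, while \(\xi_{it}\) is independent of \(\F_{t-1}\) with mean zero and covariance matrix \(D\). Write \(\ET[f_{it}]=(NT)^{-1}\sum_{t=1}^T\sum_{i=1}^N f_{it}\) for a sample average, and set
\[
S_T=\ET[\varGamma_{it}\xi_{it}],\qquad
\Omega_0=\frac1N\sum_{i=1}^N E[\varGamma_{it}\varGamma_{it}'],\qquad
\Sigma_0=\frac1N\sum_{i=1}^N E[\varGamma_{it}D\varGamma_{it}'].
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:y}--\ref{as:eta}, the matrices \(\Omega_0\) and \(\Sigma_0\) are finite and \(\Omega_0\) is positive definite. Almost surely, \(\hat\theta\to\theta_0\) and
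\begin{equation}\label{eq:linear}
\hat\theta-\theta_0=\Omega_0^{-1}S_T+o(\|S_T\|).
\end{equation}
Moreover,
\begin{equation}\label{eq:normal}
\sqrt{NT}(\hat\theta-\theta_0)\to_d\mathcal{N}(0,\ \Omega_0^{-1}\Sigma_0\Omega_0^{-1}).
\end{equation}
\end{theorem}

\begin{remark}
Statement \eqref{eq:normal} is Theorem 3.1 of \citet{liwang}. They assume in addition that \(E\|\by_t\|^u<\infty\) for some \(u>0\), which makes \(\log h_{it}(\sigma)\) integrable. We do not need this, because we work only with differences of log-likelihoods.
\end{remark}

\subsection{Comparison with the two-stage proof}

With \(\delta=\theta-\theta_0\), the proof rests on the identity
\begin{equation}\label{eq:identity}
Q_T(\theta):=2\,\ET[l_{it}(\theta_0)-l_{it}(\theta)]=\delta'J_T(\theta)\delta-2\delta'S_T,\qquad\theta\in\Theta,
\end{equation}
where \(J_T(\theta)\) is an explicit matrix. For large \(T\), its quadratic form is uniformly positive on all of \(\Theta\), and it is close to \(\Omega_0\) near \(\theta_0\). The QMLE can then be handled like a linear least squares estimator.

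The Hessian cannot play the role of \(J_T(\theta)\). At \(\mu=\mu_0\), the conditional mean of \(-\partial^2l_{it}/\partial\sigma\partial\sigma'\) is
\[
\left\{\frac{h_{it}(\sigma_0)}{h_{it}(\sigma)}-\frac12\right\}\frac{\bz_{2it}\bz_{2it}'}{h_{it}^2(\sigma)},
\]
which has the wrong sign once the fitted variance exceeds twice the true one. This is why an argument based on the Hessian begins with consistency.

Identity \eqref{eq:identity} removes the following parts of the proof in \citet{liwang}: the derivative calculations, the integrable envelopes and uniform laws for the likelihood and its first two derivatives, the maximization of the expected likelihood, and both theorems of Amemiya. In their place stand two lines of algebra, one Lipschitz estimate for a centered average, and two comparisons of values of \(Q_T\). The nonsingularity of \(\Omega_0\) and the central limit theorem for \(S_T\) are common to both proofs.

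\section{Discussion}

The argument uses two features of the NDAR model. The conditional mean and variance are linear in the parameter, and the normalized regressors and variance ratios are bounded. The network enters only in checking these bounds and the nonsingularity of \(\Omega_0\).

Two directions lie outside Theorem \ref{thm:main}. If some volatility coefficients may vanish, as in order selection, the normalized regressors can be unbounded and the limit law need not be normal \citep{jiang}. If the network grows with \(T\), identity \eqref{eq:identity} still holds, but the two limit theorems of Section 2.2 would have to be replaced by versions for arrays.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:main}}

Assumptions \ref{as:y}--\ref{as:eta} are in force, and \(C\) denotes a finite nonrandom constant. With \(\delta=\theta-\theta_0\), write the variance ratio as
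\[
\rho_{it}(\theta)=\frac{h_{it}(\sigma)}{h_{it}(\sigma_0)}=1+v_{it}'\delta,
\qquad
v_{it}=\left(0_{p+q}',\ \frac{\bz_{2it}'}{h_{it}(\sigma_0)}\right)'.
\]
The entries of \(\bz_{2it}\) are nonnegative, so \(\underline{b}\|\bz_{2it}\|_1\leq h_{it}(\sigma)\leq\bar b\|\bz_{2it}\|_1\). Jensen's inequality gives \((\bw_i'\by_s)^2\leq\bw_i'\bx_s\), so \(\|\bz_{1it}\|^2\leq\|\bz_{2it}\|_1\). Hence, for all \(i\), \(t\) and \(\theta\in\Theta\),
\begin{equation}\label{eq:bounds}
\|\varGamma_{it}\|\leq C,\qquad \|v_{it}\|\leq C,\qquad
\underline{b}/\bar b\leq\rho_{it}(\theta)\leq\bar b/\underline{b}.
\end{equation}
In particular, \(\Omega_0\) and \(\Sigma_0\) are finite. For \(\rho>0\), let
\[
M(\rho)=\Diag{\frac1\rho,\ \frac{2(\log\rho+1/\rho-1)}{(\rho-1)^2}}\quad(\rho\neq1),\qquad M(1)=I_2.
\]
The function \(\log\rho+1/\rho-1\) is positive for \(\rho\ne1\) and is asymptotic to \((\rho-1)^2/2\) as \(\rho\to1\). Thus \(M\) is continuous and positive definite on \((0,\infty)\).

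\begin{lemma}\label{lem:identity}
Identity \eqref{eq:identity} holds with \(J_T=K_T+R_T\), where
\[
K_T(\theta)=\ET\big[\varGamma_{it}M(\rho_{it}(\theta))\varGamma_{it}'\big],
\qquad
R_T(\theta)=2\,\ET\big[\varGamma_{it}\xi_{it}v_{it}'/\rho_{it}(\theta)\big].
\]
\end{lemma}

\begin{proof}
Drop the indices \(i,t\) and put \(a=\bz_1'(\mu-\mu_0)/\sqrt{h(\sigma_0)}\), so that \(\varGamma'\delta=(a,(\rho-1)/\sqrt2)'\). By \eqref{eq:model},
\begin{align*}
2\{l(\theta_0)-l(\theta)\}
&=\log\rho+\frac{(\eta-a)^2}{\rho}-\eta^2\\
&=\left\{\frac{a^2}{\rho}+\log\rho+\frac1\rho-1\right\}-\frac{2a\eta+(\rho-1)(\eta^2-1)}{\rho}\\
&=\delta'\varGamma M(\rho)\varGamma'\delta-\frac{2\delta'\varGamma\xi}{\rho}.
\end{align*}
Substitute \(1/\rho=1-v'\delta/\rho\) in the last term and average.
\end{proof}

\begin{lemma}\label{lem:omega}
The matrix \(\Omega_0\) is positive definite.
\end{lemma}

\begin{proof}
Suppose that \(\lambda'\Omega_0\lambda=0\), and fix \(i\) and \(t\). Then \(\varGamma_{it}'\lambda=0\) a.s., and therefore
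\begin{equation}\label{eq:relation}
0=(\bz_{1it}',\bz_{2it}')\lambda=c_0+\sum_{r=1}^m\sum_{j=1}^N\left(c_{jr}y_{j,t-r}+d_{jr}y_{j,t-r}^2\right)\quad\text{a.s.},
\end{equation}
where the constants on the right come from expanding the regressors. Since \(a_{ii}=0\) and \(n_i\geq1\), each coordinate of \(\lambda\), multiplied by \(1\) or \(1/n_i\), is one of these constants.

If \(\lambda\neq0\), some pair \((c_{jr},d_{jr})\) is nonzero, since otherwise \eqref{eq:relation} would also force \(c_0=0\). Choose such a pair with \(r\) minimal, and let \(s=t-r\). Condition on \(\F_{s-1}\) and \(\{\eta_{ks}:k\neq j\}\). This fixes all the other terms of \eqref{eq:relation} and leaves the law of \(\eta_{js}\) unchanged. It also makes \(y_{js}\) an affine function of \(\eta_{js}\) with positive slope. The right side of \eqref{eq:relation} becomes a polynomial of degree one or two in \(\eta_{js}\), that is, \(U+V'\xi_{js}\) with \(U\) and \(V\neq0\) fixed. Its conditional variance is \(V'DV>0\), which contradicts \eqref{eq:relation}.
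\end{proof}

\begin{lemma}\label{lem:J}
There is a constant \(c>0\) such that, with probability one,
\begin{enumerate}[label=(\roman*), font=\normalfont]
\item for all large \(T\), \(\delta'J_T(\theta)\delta\geq c\|\delta\|^2\) for every \(\theta\in\Theta\);
\item \(J_T(\theta_T)\to\Omega_0\) for every sequence \(\theta_T\to\theta_0\) in \(\Theta\).
\end{enumerate}
\end{lemma}

\begin{proof}
The summands of \(R_T(\theta)\) have mean zero, because \(\xi_{it}\) is centered and independent of the other factors, which are bounded. By the ergodic theorem, almost surely \(R_T\to0\) at each point of a countable dense subset of \(\Theta\), and the sequence \(\ET\|\xi_{it}\|\) is bounded. By \eqref{eq:bounds},
\[
\|R_T(\theta)-R_T(\theta^*)\|\leq C\,\|\theta-\theta^*\|\,\ET\|\xi_{it}\|,\qquad\theta,\theta^*\in\Theta.
\]
Cover \(\Theta\) by finitely many balls of radius \(\epsilon\) centered in the dense subset. Letting \(T\to\infty\) and then \(\epsilon\to0\) gives \(\sup_\Theta\|R_T\|\to0\) a.s.

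It remains to consider \(K_T\). The ergodic theorem gives \(\Omega_T:=\ET[\varGamma_{it}\varGamma_{it}']\to\Omega_0\) a.s. On the compact interval in \eqref{eq:bounds}, both diagonal entries of \(M\) are at least some \(c_1>0\). Hence \(\delta'K_T(\theta)\delta\geq c_1\delta'\Omega_T\delta\), and (i) follows from Lemma \ref{lem:omega}. Finally, \(|\rho_{it}(\theta_T)-1|\leq C\|\theta_T-\theta_0\|\) for all \(i\) and \(t\), so
\[
\|K_T(\theta_T)-\Omega_T\|\leq C\sup_{i,t}\|M(\rho_{it}(\theta_T))-I_2\|\to0 .
\]
This proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The vectors \(\zeta_t=N^{-1/2}\sum_{i=1}^N\varGamma_{it}\xi_{it}\) form a stationary and ergodic martingale difference sequence, which is square integrable by \eqref{eq:bounds}. Given \(\F_{t-1}\), the \(\xi_{it}\) are independent and centered with covariance matrix \(D\), so \(E\zeta_t\zeta_t'=\Sigma_0\). The two theorems of Section 2.2 yield
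\begin{equation}\label{eq:score}
S_T\to0\ \text{ a.s.},\qquad \sqrt{NT}\,S_T=T^{-1/2}\sum_{t=1}^T\zeta_t\to_d\mathcal{N}(0,\Sigma_0).
\end{equation}
Fix a sample path on which \(S_T\to0\) and the conclusions of Lemma \ref{lem:J} hold.

First compare \(\hat\theta\) with \(\theta_0\). Since \(Q_T(\hat\theta)\leq Q_T(\theta_0)=0\), identity \eqref{eq:identity} and Lemma \ref{lem:J}(i) give \(c\|\hat\theta-\theta_0\|^2\leq2(\hat\theta-\theta_0)'S_T\) for large \(T\). Thus
\begin{equation}\label{eq:rate}
\|\hat\theta-\theta_0\|\leq 2\|S_T\|/c\to0.
\end{equation}

Next compare \(\hat\theta\) with \(\tilde\theta=\theta_0+\Omega_0^{-1}S_T\), which lies in \(\Theta\) for large \(T\) because \(\theta_0\) is an interior point. Completing the square in \eqref{eq:identity} gives
\[
Q_T(\theta)=(\theta-\tilde\theta)'\Omega_0(\theta-\tilde\theta)-S_T'\Omega_0^{-1}S_T+\delta'\{J_T(\theta)-\Omega_0\}\delta.
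\]
By \eqref{eq:rate} and Lemma \ref{lem:J}(ii), the last term is \(o(\|S_T\|^2)\) both at \(\theta=\hat\theta\) and at \(\theta=\tilde\theta\). The inequality \(Q_T(\hat\theta)\leq Q_T(\tilde\theta)\) therefore gives
\[
(\hat\theta-\tilde\theta)'\Omega_0(\hat\theta-\tilde\theta)=o(\|S_T\|^2).
\]
By Lemma \ref{lem:omega}, this is \eqref{eq:linear}. Combining \eqref{eq:linear} with \eqref{eq:score} and Slutsky's lemma proves \eqref{eq:normal}.
\end{proof}

\end{document}
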